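# THE EXACT REGULARITY OF MARK-TO-MODEL LOSSES IN GAUSSIAN FACTOR MODELS AND THE COST OF RISK MARGIN COMPUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how irregular the law of a mark-to-model loss can be when the risk factors are Brownian. The loss is the sum of a realized part, fixed strictly before the one-year horizon, and of the non-constant conditional expectation of a cash flow that depends on the factors only from a date $T>1$ onward. If this cash flow has moments of all orders then, for every $\kappa<2\sqrt{T-1}$, the loss falls in any set of Lebesgue measure $\delta\le1$ with probability at most $C\exp(-\kappa\sqrt{\ln(1/\delta)})$. The constant $C$ depends neither on the number of factors nor on any smoothness of the payoff. The value $2\sqrt{T-1}$ is optimal, already for bounded payoffs in dimension one. Square integrable cash flows satisfy the same bound with a smaller $\kappa$.

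We draw two consequences. First, for bounded noisy cash flows whose value has a dispersion bounded from below, the worst-case cost of a loss probability at accuracy $\varepsilon$ is $\exp\big((1+o(1))\ln^2(1/\varepsilon)/(2T-2)\big)$. Second, the doubly nested expected shortfall risk margin over finitely many dates has an unbiased estimator with finite, dimension-free variance and expected path count, hence complexity $O(\varepsilon^{-2})$. This holds for non-degenerate portfolios of European claims with $q>2$ moments and square integrable gradients, whose maturities avoid the risk horizons. No density is assumed.

**Résumé.** Nous déterminons la régularité optimale, indépendante de la dimension, de la loi d'une perte dans un modèle à facteurs browniens, lorsque la perte réalisée est fixée strictement avant l'horizon de risque et le flux futur strictement après. Sous les hypothèses ci-dessus, nous en déduisons le coût de simulation d'une probabilité de perte, ainsi qu'un estimateur sans biais de la marge de risque, de variance et de coût moyen finis.

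## Introduction

The economic capital of a bank or an insurer is a tail statistic of its one-year loss, and this loss contains a conditional expectation: the value of the liabilities in one year. The risk margin, or KVA, averages future economic capitals and adds a further level of nesting. Error analyses for these quantities rest on a control of the mass that the loss puts near a threshold, because this is where inner simulation noise moves a scenario to the wrong side.

Such a control is normally assumed. Gordy and Juneja [12] impose smoothness on the joint density of the loss and the inner error, as do Zhang, Feng, Liu, and Wang [22]. The multilevel stochastic approximation schemes of [7, 8] impose conditions on the densities of the approximate losses. Barrera, Crépey, Diallo, Fort, Gobet, and Stazhynski [1] showed that conditions on the exact loss suffice for convergence, the main one being that it has a bounded density.

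The law of the exact loss is, however, the unknown of the problem. For their lognormal example, the authors of [1] point to Malliavin calculus as a likely way to check this condition (Section 4.3.1). They also leave open the convergence rate of the risk margin (Section 4.2). We therefore ask what the model alone guarantees about the loss, and whether this is enough to compute the risk margin at the Monte Carlo rate.

We answer both questions for Brownian factors, which include multidimensional Black–Scholes models, when no cash flow is fixed at the risk horizon itself. A bounded density is not guaranteed, and neither is any Hölder exponent for the distribution function. What is guaranteed is the modulus $\exp(-\kappa\sqrt{\ln(1/\delta)})$, uniformly in the dimension. We identify the best $\kappa$ for bounded cash flows. This modulus is too weak for loss probabilities to be computable at a polynomial worst-case cost. It is strong enough for the expected shortfall risk margin to be computable at the cost $O(\varepsilon^{-2})$.

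The main inequality is an analogue, for conditional expectations, of the Carbery–Wright inequality for Gaussian polynomials [6]. As in [6, 17], we reduce the problem to lines by the localization lemma of Lovász and Simonovits [15, 16]. We also count critical points on random circles, a device used by Kane [14] for polynomials. The risk margin estimator combines antithetic multilevel differences [5] with randomized levels [3, 19].

The paper is organized as follows. Section 1 states the regularity theorem and its optimality. Section 2 treats loss probabilities and Section 3 the risk margin. Section 4 compares the results with earlier work. The longer proofs are in Appendix A.

**Remark 0.1.** Some separation between the horizon and the cash flows is necessary. A digital payoff maturing at the horizon gives a loss with atoms, and a realized loss fixed at the horizon can cancel the liability exactly. In particular, we do not cover cash flows occurring in continuous time, such as the default losses in the case study of [1].

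## 1. Mark-to-Model Losses in Gaussian Factor Models

### 1.1. Setup

Let $Z$ be a standard $\mathbb R^d$-valued Brownian motion in a filtration $(\mathcal F_t)$, and let $G$ be an independent standard Gaussian vector. We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$.

Fix $T>1$ and set $\sigma:=\sqrt{T-1}$. The discounted future cash flow $Y$ satisfies $\mathbb E[Y|\mathcal F_T]=\psi(Z_T)$ for a Borel function $\psi$. Thus $Y$ may depend on the whole path from time $T$ onward and on independent noise. The loss is
$$L=\phi+\Psi(Z_1),\qquad \Psi(x):=\mathbb E[\psi(x+\sigma G)].\tag{1.1}$$
The random variable $\phi$ collects the realized loss of the first year and the constant present value of the liability.

**H1.** *For some $q\in[2,\infty]$, $\|\psi(Z_T)\|_q\le1$. In addition, $s:=\mathbb E|\Psi(Z_1)-\mathbb E\Psi(Z_1)|>0$.*

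**H2.** *For some $\tau\in(0,1]$, $\phi$ is $\mathcal F_{1-\tau}$-measurable.*

The bound in H1 fixes the monetary unit. The condition $s>0$ says that $\psi$ is not a.e. constant, since the smoothing in (1.1) multiplies Hermite coefficients by nonzero factors. No integrability or regularity is required of $\phi$. We set
$$N:=\ln(e/s)\ge1,$$
the logarithmic ratio between the size of the cash flow and the dispersion of its value.

### 1.2. A Dimension-Free Bound

**Theorem 1.1.** *Assume H1 and H2, and let $0<\theta<\sigma^2(1-1/q)$. There exist $C_0,C\ge1$, depending only on $(\theta,\sigma,q,\tau)$, such that for every $\ell\ge0$ and every Borel set $E$ with $|E|\le se^{-\ell}$,*
$$\mathbb P(L\in E)\le CN^2e^{-\Lambda(\ell)},\qquad \Lambda(\ell):=\min_{u\ge0}\Big(\theta u+\frac{\ell}{u+C_0N}\Big).\tag{1.2}$$

The proof is in Appendices A.1–A.3. The bound has two regimes.

- For $\ell\le\theta C_0^2N^2$, we have $\Lambda(\ell)=\ell/(C_0N)$. The loss behaves like a Gaussian polynomial of degree $C_0N$.
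- For larger $\ell$, we have $\Lambda(\ell)=2\sqrt{\theta\ell}-\theta C_0N$. This expression is a lower bound on $\Lambda(\ell)$ for all $\ell$.

**Corollary 1.2.** *Assume H1 and H2, and let $0<\kappa<2\sigma\sqrt{1-1/q}$. There exists $C=C(\kappa,\sigma,q,\tau)$ such that*
$$\mathbb P(L\in E)\le\exp\Big(CN-\kappa\sqrt{\ln(1/|E|)}\Big),\qquad 0<|E|\le1.\tag{1.3}$$
*Moreover, $L$ has a density $f$, and $\int f\exp(\kappa\sqrt{\ln^+f})\,dx<\infty$.*

*Proof.* If $|E|>s$, then $\ln(1/|E|)\le N$ and (1.3) is trivial. Otherwise apply (1.2) with $\theta=\kappa^2/4$ and $\ell=\ln(s/|E|)$, and use $\sqrt\ell\ge\sqrt{\ln(1/|E|)}-\sqrt N$. The bound implies absolute continuity. Since $|\{f>y\}|\le1/y$, applying (1.3) with a slightly larger $\kappa'$ gives $\mathbb P(f(L)>y)\le e^{CN-\kappa'\sqrt{\ln y}}$ for $y\ge1$. The integrability follows. ∎

If the cash flow has moments of all orders, as usual Black–Scholes payoffs do, then every $\kappa<2\sigma$ is admissible.

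### 1.3. Optimality

Let $\mathcal C_0$ be the space of continuous functions on $\mathbb R$ vanishing at infinity, with the supremum norm.

**Theorem 1.3.** *Let $d=1$ and $\phi=0$.*

*a) There exists $s_0=s_0(\sigma)>0$ such that, for all large $\ell$, some $\psi_\ell\in\mathcal C_0$ with $|\psi_\ell|\le1/2$ and $s\ge s_0$ satisfies*
$$\mathbb P(|L|<e^{-\ell})\ge\exp\big(-(2\sigma+o(1))\sqrt\ell\big).$$

*b) For every $\psi$ in a dense $G_\delta$ subset of $\mathcal C_0$,*
$$\limsup_{\ell\to\infty}\ \ell^{-1/2}\ln\mathbb P(|L|<e^{-\ell})=-2\sigma.$$

*c) There are payoffs bounded by 1, with arbitrarily large $N$, such that $\mathbb P(|L|\le se^{-\ell})\ge ce^{-C\ell/N}$ for all $\ell\ge0$. Here $c,C>0$ depend only on $\sigma$.*

The proof is in Appendix A.4. Parts a) and b) show that the constant in the second regime is exact for bounded cash flows. Part c) shows that the exponent in the first regime has the right order.

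That a density can be unbounded is elementary: a critical point of $\Psi$ in dimension one suffices. Part b) says much more. For such a payoff, the distribution function is not Hölder continuous of any order at zero, and the density belongs to no $L^r(\mathbb R)$ with $r>1$.

## 2. The Cost of a Loss Probability

Fix $T$, and let $s_0$ be as in Theorem 1.3 a). Consider all models (1.1), in any dimension, with $\phi=0$, $|Y|\le1$, and $s\ge s_0$. An algorithm makes $n$ calls. At each call it chooses a point $y$, possibly at random and using earlier answers, and receives an independent draw of $Y$ given $Z_T=y$.

Let $n(\varepsilon)$ be the smallest $n$ for which some algorithm estimates $\mathbb P(L>0)$ with mean absolute error at most $\varepsilon$ in all these models.

**Theorem 2.1.** *As $\varepsilon\to0$,*
$$\ln n(\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{2(T-1)}.$$
*This asymptotic cost is attained by plain nested Monte Carlo.*

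*Proof.* Use $\lceil3\varepsilon^{-2}\rceil$ scenarios with $M$ inner draws each. The sampling error is at most $\varepsilon/3$. By Hoeffding's inequality, the bias is at most $\mathbb P(|L|\le\delta)+2e^{-M\delta^2/2}$ for every $\delta>0$.

Fix $\kappa<2\sigma$. By (1.3) with $q=\infty$, the first term is at most $\varepsilon/3$ for some $\delta$ with $\ln(1/\delta)\sim\kappa^{-2}\ln^2(1/\varepsilon)$. Take $M=\lceil2\delta^{-2}\ln(6/\varepsilon)\rceil$. Letting $\kappa\uparrow2\sigma$ gives the upper bound.

Conversely, Theorem 1.3 a) provides $\ell\sim\ln^2(1/\varepsilon)/(4\sigma^2)$ and $\psi_\ell$ such that $\mathbb P(|\Psi(Z_1)|<\delta)\ge8\varepsilon$, where $\delta=e^{-\ell}$. Consider the two models in which $Y\in\{-1,1\}$ has conditional mean $\psi_\ell+\delta$ or $\psi_\ell-\delta$. Both are admissible, and their loss probabilities differ by at least $8\varepsilon$.

Each call contributes at most $C\delta^2$ to the relative entropy between the two observation sequences. If $n\le c\delta^{-2}$, Pinsker's inequality bounds their total variation distance by $1/2$. The two mean absolute errors then add up to at least $4\varepsilon$. Hence $n(\varepsilon)>c\delta^{-2}$. ∎

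The polynomial rates of [10, 12] for loss probabilities thus depend on their density assumptions in an essential way, even in a one-factor Gaussian model.

## 3. Risk Margin

### 3.1. Dynamic Setup

Consider finitely many European claims with discounted payoffs $\psi_i(Z_{T_i})$, a finite set $\mathcal T\subset[0,\infty)$ of capital dates, and a level $\alpha=1-p\in(0,1)$. For $t\in\mathcal T$, set
$$\phi_t:=\sum_{t<T_i\le t+1}\psi_i(Z_{T_i}),\qquad Y_t:=\sum_{T_i>t+1}\psi_i(Z_{T_i}),\qquad\Psi_t(x):=\mathbb E[Y_t|Z_{t+1}=x].$$
Let $W_t:=\phi_t+\Psi_t(Z_{t+1})$. The loss of the year starting at $t$ is $W_t-\mathbb E[W_t|Z_t]$. By the Rockafellar–Uryasev formula [20], its conditional expected shortfall is
$$\mathrm{ES}_t=\min_{\xi\in\mathbb R}\Big(\xi+p^{-1}\mathbb E[(W_t-\xi)^+|Z_t]\Big)-\mathbb E[W_t|Z_t].$$
The risk margin is
$$\mathrm{RM}:=\sum_{t\in\mathcal T}a_t\,\mathbb E[\mathrm{ES}_t],$$
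where the weights $a_t\ge0$ account for the hurdle rate and the time step. This is the Riemann sum form used in [1, Section 4.3.1].

**H3.** *For some $q\in(2,\infty)$, $\sum_i\|\psi_i(Z_{T_i})\|_q\le1$. The payoffs maturing in one of the years $(t,t+1]$, $t\in\mathcal T$, are locally Lipschitz, and the sum of their norms $\|\nabla\psi_i(Z_{T_i})\|_2$ is at most 1.*

**H4.** *For each $t\in\mathcal T$ such that some claim matures after $t+1$, no claim matures at $t+1$, and $s_t:=\mathbb E|\Psi_t(Z_{t+1})-\mathbb EY_t|>0$.*

Up to the choice of unit, H3 holds for calls, puts, forwards, and basket options in a Black–Scholes model. In this section, $N$ is the largest $\ln(e/s_t)$ over the dates in H4, and $N=1$ if there is no such date.

### 3.2. An Unbiased Estimator

Fix $t$ and $Z_t$. A *scenario* is a path on $[t,t+1]$. An *inner sample* in that scenario is a draw of $\phi_t+Y_t$ obtained by continuing the path. Its conditional mean is $W_t$.

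For a scenario with one inner sample $\overline W$, set $\Delta_0(\xi):=\xi+p^{-1}(\overline W-\xi)^+$. For a scenario with $2^j$ inner samples, $j\ge1$, let $W'$ and $W''$ be the means of the two halves, let $\overline W=(W'+W'')/2$, and set
$$\Delta_j(\xi):=p^{-1}\Big((\overline W-\xi)^+-\tfrac12(W'-\xi)^+-\tfrac12(W''-\xi)^+\Big).$$

A *block of order $n$* consists, for each $j=0,\dots,n$, of $2^{n-j}$ independent scenarios with $2^j$ inner samples each. Let $A_j$ be the average of the corresponding functions $\Delta_j$, and let $\widehat V:=\sum_{j\le n}A_j$.

A block uses $(n+1)2^n$ inner samples. The function $\widehat V$ is continuous, piecewise affine with $O(2^n)$ breakpoints, and coercive. Its smallest minimizer is found by sorting the breakpoints.

> **Algorithm 1:** Unbiased estimate of $\mathbb E[\mathrm{ES}_t]$.
>
> 1. Sample $Z_t$ and, independently, an order $n\ge0$ with probability $\pi_n\propto2^{-n}(n+1)^{-3}$. All blocks below are independent given $Z_t$.
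> 2. Simulate a block of order $n$ and compute its smallest minimizer $\xi_n$.
> 3. If $n\ge1$, simulate a block of order $n-1$ and compute its smallest minimizer $\xi_{n-1}$.
> 4. Simulate a new block of order $n$, with functions $\widehat V$ and $A_n$.
> 5. If $n\ge1$, set $D_n:=\widehat V(\xi_n)-\widehat V(\xi_{n-1})+A_n(\xi_{n-1})$. If $n=0$, set $D_0:=\widehat V(\xi_0)-\overline W$, where $\overline W$ is the inner sample of the new block.
> 6. **Return** $D_n/\pi_n$.

Let $\widehat{\mathrm{RM}}$ be the sum, with weights $a_t$, of one output for each $t\in\mathcal T$.

**Theorem 3.1.** *Assume H3 and H4. Then*
$$\mathbb E[\widehat{\mathrm{RM}}]=\mathrm{RM},\qquad \mathbb V\mathrm{ar}[\widehat{\mathrm{RM}}]\le CN^{14},$$
*where $C$ depends only on $\alpha$, $q$, the dates, the maturities, and the weights. The expected number of simulated paths per date is bounded by an absolute constant.*

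The proof is in Appendix A.5. Averages of independent copies therefore satisfy the ordinary central limit theorem. They reach a root mean square error $\varepsilon$ with $O(N^{14}\varepsilon^{-2})$ paths on average, for every confidence level and in every dimension. The algorithm uses no knowledge of $q$, $N$, or the Gaussian structure.

## 4. Conclusion and Perspectives

To our knowledge, Theorem 1.1 is the first dimension-free bound of this kind for arbitrary payoffs. The closest results are the following.

- Carbery and Wright [6] bound the probability of an interval of length $\delta$ by $Ck\delta^{1/k}$ for normalized Gaussian polynomials of degree $k$. Density estimates are developed in [4]. Truncating $\Psi$ at degree $k$ leaves an error $e^{-ck}$, and at that scale the polynomial bound is trivial.
- Nazarov, Sodin, and Volberg [17] treat bounded analytic functions on a complex ball. The ball carrying the Gaussian mass has radius of order $\sqrt d$, and $\Psi$ may reach $e^{cd}$ on its complexification. A direct application therefore depends on $d$, as do the spectral inequalities of [2].
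- Eldan and Lee [9] prove a dimension-free anti-concentration result for smoothed nonnegative functions. It concerns large values, rather than small sets at an arbitrary level.

On the computational side, general repeatedly nested Lipschitz expectations can be estimated with a complexity exponent arbitrarily close to 2 [21]. The exact order $\varepsilon^{-2}$ is obtained in [5, 11] under conditions on the mass near the kinks. For a single nested expected shortfall, [7] obtains $\varepsilon^{-2}\ln^2(1/\varepsilon)$ under density assumptions. Theorem 3.1 reaches $\varepsilon^{-2}$ for the doubly nested risk margin, with the regularity of the loss derived from the model.

We have not determined the best $\kappa$ for finite $q$, and we have not optimized the power of $N$ in Theorem 3.1. Risk margins based on value-at-risk, non-Gaussian factor dynamics, and numerical tests are left open.

## A. Appendix: Technical Developments

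The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$ or $N$. We write $q'\in[1,2]$ for the conjugate exponent of $q$, and set
$$\beta:=\frac{q'}{4\sigma^2},\qquad Q(x+iy):=\frac{(q'-1)x^2+y^2}{2\sigma^2}.$$
We use Pisier's inequality [18]: if $g$ is locally Lipschitz and $X,X'$ are independent standard Gaussian vectors, then
$$\mathbb E|g(X)-g(X')|\le\sqrt{\pi/2}\ \mathbb E|\nabla g(X)|.\tag{A.1}$$

### A.1. A Remez Inequality for Entire Functions

**Lemma A.1.** *Let $\eta\in(0,1)$. There exist $C_1,C_2$, depending only on $(\eta,\sigma,q)$, with the following property. Let $A\ge e$, and let $F$ be entire with $|F(0)|=1$ and $|F(z)|\le A(1+|z|)e^{Q(z)}$. Let $I$ be a compact real interval with center $a$ and length $w\le3$. Then, for every $\delta\in(0,1]$ and every integer $k\ge2\beta(1+\eta)a^2+C_1\ln A$,*
$$|\{t\in I:|F(t)|\le\delta\}|\le C_2(|a|+w)\,\delta^{1/k}.$$

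*Proof.* Call this set $S$, and assume $|S|>0$. The polynomial
$$P(z):=\frac{q'-2}{4\sigma^2}z^2+2\beta az-\beta a^2$$
satisfies $\operatorname{Re}P(z)=Q(z)-\beta|z-a|^2$. Hence $\widetilde F:=Fe^{-P}$ satisfies
$$|\widetilde F(0)|=e^{\beta a^2},\qquad|\widetilde F(z)|\le A(1+|z|)e^{\beta|z-a|^2},\qquad|\widetilde F|\le e^{9\beta/4}\delta\ \text{ on }S.$$

Since $S$ is compact, it contains points $t_0<\dots<t_k$ with $|t_i-t_j|\ge|i-j||S|/k$. Put $D:=|a|+2$ and $\varrho:=\sqrt{k/(2\beta)}$. Then $\varrho^2\ge(1+\eta)a^2+C_1\ln A/(2\beta)$. For $C_1$ large enough, this gives $\varrho-D\ge c\varrho$, where $c>0$ depends only on $\eta$.

Hermite's interpolation formula reads
$$\widetilde F(0)=\sum_{i=0}^k\widetilde F(t_i)\prod_{j\ne i}\frac{t_j}{t_j-t_i}+\frac1{2\pi i}\oint_{|z-a|=\varrho+2}\frac{\widetilde F(z)}{z}\prod_{j=0}^k\frac{t_j}{t_j-z}\,dz.\tag{A.2}$$
On the contour, $|z|\ge1$ and $|z-t_j|\ge\varrho$. Also $|t_j|\le D<\varrho$. The integral term is therefore at most
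$$2A(\varrho+2)\,e^{\beta(\varrho+2)^2}(D/\varrho)^k.$$

For $0<x\le1$, we have $1+2\ln x-x^2\le-2(1-x)^2$. Taking $x=D/\varrho$ and using $k=2\beta\varrho^2$ gives
$$e^{\beta\varrho^2}(D/\varrho)^k\le e^{\beta D^2-2\beta(\varrho-D)^2}.$$
Since $D^2-a^2\le4\varrho$, the integral term is at most
$$e^{\beta a^2}\cdot2A(\varrho+2)\exp\big(8\beta\varrho+4\beta-2\beta c^2\varrho^2\big).$$
Because $\varrho^2\ge C_1\ln A/(2\beta)$, this is at most $e^{\beta a^2}/2$ for $C_1$ large enough.

The sum in (A.2) thus has modulus at least $1/2$. By the spacing of the nodes, it is at most
$$e^{9\beta/4}\delta\Big(\frac{k(|a|+w)}{|S|}\Big)^k\sum_{i=0}^k\frac1{i!(k-i)!}\le e^{9\beta/4}\delta\Big(\frac{2e(|a|+w)}{|S|}\Big)^k.$$
Solving for $|S|$ concludes the proof. ∎

### A.2. Small Values of the Gradient

We use the following localization lemma ([16]; see [15, Theorem 2.1]).

*Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. There exist $x_0,x_1\in\mathbb R^d$ and an affine function $\lambda:[0,1]\to\mathbb R_+$ such that*
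$$\int_0^1g_i((1-t)x_0+tx_1)\lambda(t)^{d-1}dt>0,\qquad i=1,2.$$

**Proposition A.2.** *Assume H1, and let $0<\theta<\sigma^2/q'$. There exist $C_0,C\ge1$, depending only on $(\theta,\sigma,q)$, such that, with $\Lambda$ as in (1.2),*
$$\mathbb P\big(|\nabla\Psi(Z_1)|<\tfrac s2e^{-\ell}\big)\le CNe^{-\Lambda(\ell)},\qquad\ell\ge0.$$

*Proof.* **Step 1. Growth along lines.** Let $M(x):=\|\psi(x+\sigma G)\|_q$. This function is finite and continuous. Indeed, for $q<\infty$, the density of $x+\sigma G$ is bounded by a multiple of that of $Z_T$, locally uniformly in $x$. For $q=\infty$, it is constant. Moreover $\|M(Z_1)\|_q\le1$.

For unit vectors $u,v$ and real $z$, a Gaussian change of variables gives
$$v\cdot\nabla\Psi(x+zu)=\frac1\sigma\,\mathbb E\Big[\psi(x+\sigma G)\ v\cdot\Big(G-\frac{zu}\sigma\Big)\exp\Big(\frac{z\,u\cdot G}\sigma-\frac{z^2}{2\sigma^2}\Big)\Big].$$
The right-hand side is entire in $z$. The exponential factor has $L^{q'}$ norm $e^{Q(z)}$, and its modulus raised to the power $q'$ tilts $G$ by the vector $q'(\operatorname{Re}z)u/\sigma$. Hölder's inequality therefore yields
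$$|v\cdot\nabla\Psi(x+zu)|\le CM(x)(1+|z|)e^{Q(z)},\qquad z\in\mathbb C.\tag{A.3}$$
At $z=0$, it gives $|\nabla\Psi|\le M/\sigma$, so that $\|\nabla\Psi(Z_1)\|_2\le1/\sigma$.

**Step 2. A set where the gradient is not small.** By (A.1) and the Cauchy–Schwarz inequality,
$$\tfrac34s\le\mathbb E|\nabla\Psi(Z_1)|\le\tfrac s2+\sigma^{-1}\,\mathbb P(|\nabla\Psi(Z_1)|>s/2)^{1/2}.$$
Put $b:=\sigma^2s^2/32$. The last probability is at least $2b$, while $\mathbb P(M(Z_1)\ge1/b)\le b$. Hence the open set
$$\mathcal B:=\{|\nabla\Psi|>s/2,\ M<1/b\}$$
has Gaussian measure at least $b\ge e^{-CN}$.

**Step 3. Localization.** Let $\mathcal A:=\{|\nabla\Psi|<\frac s2e^{-\ell}\}$, which is open and disjoint from $\mathcal B$. Suppose that $0<a_0<\mathbb P(Z_1\in\mathcal A)$. Apply the localization lemma to the Gaussian density multiplied by $\mathbf 1_{\mathcal A}-a_0$ and by $\mathbf 1_{\mathcal B}-b/2$.

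We obtain a probability measure $\mu$ on a segment, with $\mu(\mathcal A)>a_0$ and $\mu(\mathcal B)>b/2$. The segment is not a point, because $\mathcal A\cap\mathcal B=\emptyset$. In an arclength coordinate $t$, the density $h$ of $\mu$ is $e^{-t^2/2}$ times a log-concave function. It suffices to prove $\mu(\mathcal A)\le CNe^{-\Lambda(\ell)}$.

Let $m$ be the mode of $h$ and let $w:=1/h(m)$. Then
$$h(t)\le w^{-1}\exp\Big(-\max\Big\{\frac{(t-m)^2}2,\ \frac{|t-m|}w-1\Big\}\Big).\tag{A.4}$$
The first bound is strong log-concavity, and it implies $w\le\sqrt{2\pi}<3$. For the second, suppose that $h(t)=h(m)e^{-y}$ with $y>0$. Log-concavity gives $1\ge w^{-1}|t-m|(1-e^{-y})/y$, and $y/(1-e^{-y})\le1+y$. The case $y=0$ is immediate.

Bounding the maximum in (A.4) from below by the average gives
$$\mu(|t-m|>r)\le7e^{-r^2/4-r/(2w)}.$$
Since $\mu(\mathcal B)>b/2$, the segment contains a point $x^*\in\mathcal B$ whose distance to the mode is at most $C\min(\sqrt N,Nw)$. Take $x^*$ as the origin of the coordinate $t$.

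Let $u$ be the direction of the segment and $v$ the direction of $\nabla\Psi(x^*)$. By (A.3),
$$F(z):=v\cdot\nabla\Psi(x^*+zu)/|\nabla\Psi(x^*)|$$
satisfies the assumptions of Lemma A.1 with $\ln A\le CN$. On the part of the line lying in $\mathcal A$, we have $|F|\le e^{-\ell}$.

**Step 4. Summation.** Choose $\eta\in(0,1)$ so that $\theta\le(1-\eta)/(4\beta(1+\eta)^2)$. This is possible because $1/(4\beta)=\sigma^2/q'$.

For $j\ge0$, let $I$ be either of the intervals $m\pm[jw,(j+1)w]$. Its center $a$ satisfies
$$|a|+w\le Cw(j+N),\qquad a^2\le(1+\eta)(jw)^2+CN.$$
Set $u_j:=2\beta(1+\eta)^2(jw)^2$. Lemma A.1 applies with an integer $k\le u_j+C_0N$, for a suitable $C_0$. By (A.4), on $I$,
$$h\le ew^{-1}e^{-(1-\eta)(jw)^2/2-\eta j}\le ew^{-1}e^{-\theta u_j-\eta j}.$$
Consequently,
$$\mu(\mathcal A\cap I)\le C(j+N)e^{-\eta j}\exp\Big(-\theta u_j-\frac\ell{u_j+C_0N}\Big)\le C(j+N)e^{-\eta j}e^{-\Lambda(\ell)}.$$
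Summing over $j$ and both signs concludes the proof. ∎

### A.3. Proof of Theorem 1.1

**Lemma A.3.** *Under H1 and H2, for every Borel set $E$,*
$$\mathbb E\big[\mathbf 1_E(L)\,|\nabla\Psi(Z_1)|\big]\le CN^2|E|.$$

*Proof.* Let $X,X'$ be independent standard Gaussian vectors, independent of $\mathcal F_{1-\tau}$. Define
$$F(\omega):=\Psi\big(Z_{1-\tau}+\sqrt\tau(X\cos\omega+X'\sin\omega)\big).$$
For each $\omega$, the pair $(\phi+F(\omega),F'(\omega))$ has the law of $(L,\sqrt\tau\,|\nabla\Psi(Z_1)|\,\zeta)$, where $\zeta$ is an independent standard normal variable.

Let $\nu$ be the number of zeros of $F'$ in $[0,2\pi]$. Changing variables on each interval of monotonicity gives
$$\int_0^{2\pi}\mathbf 1_E(\phi+F)|F'|\,d\omega\le(\nu+1)|E|.$$
After taking expectations, it remains to prove $\mathbb E\nu\le CN^2$.

Put $\rho:=\sqrt{\tau/(\tau+\sigma^2)}<1$. Given $Z_{1-\tau}=z$, the Hermite component of degree $k$ of $\Psi(z+\sqrt\tau\,\cdot)$ is $\rho^k$ times that of $\psi(z+\sqrt{\tau+\sigma^2}\,\cdot)$. On the circle, this component is a trigonometric polynomial of degree at most $k$. Only degrees $k\ge|n|$ therefore contribute to the Fourier coefficient $\widehat F(n)$, and H1 gives
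$$\mathbb E|\widehat F(n)|^2\le\rho^{2|n|}.$$

Let $y_0:=\frac12\ln(1/\rho)$. Almost surely, $F'$ is holomorphic near the strip $|\operatorname{Im}\omega|\le y_0$ and bounded on it by
$$B:=\sum_n|n|\rho^{-|n|/2}|\widehat F(n)|,\qquad\text{with }\mathbb EB\le C.$$
By Jensen's formula, $F'$ has at most $\log_2(B/|F'(\omega_0)|)$ zeros within distance $y_0/2$ of a real point $\omega_0$. Covering $[0,2\pi]$ by a fixed number of such discs gives
$$\mathbb E\nu\le C\big(1+\mathbb E\ln^+(1/|\nabla\Psi(Z_1)|)\big).$$
By Proposition A.2, the last expectation is at most
$$\ln(2/s)+\int_0^\infty\min\big(1,e^{CN-2\sqrt{\theta\ell}}\big)\,d\ell\le CN^2.\qquad∎$$

*Proof of Theorem 1.1.* Assume $\ell>0$, the case $\ell=0$ being trivial. The function $\Lambda$ is concave and vanishes at zero. It satisfies $\Lambda(\ell)\le\ell$ and $\Lambda(\ell)\le2\sqrt{\theta\ell}$. Thus $\ell':=\ell-\Lambda(\ell)\ge0$, and
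$$\Lambda(\ell')\ge\Lambda(\ell)-\Lambda(\ell)^2/\ell\ge\Lambda(\ell)-4\theta.$$
Split the event $\{L\in E\}$ according to whether $|\nabla\Psi(Z_1)|<\frac s2e^{-\ell'}$. Proposition A.2 and Lemma A.3 give
$$\mathbb P(L\in E)\le CNe^{-\Lambda(\ell')}+CN^2e^{\ell'}|E|/s\le CN^2e^{-\Lambda(\ell)}.\qquad∎$$

### A.4. Proof of Theorem 1.3

Let $h_j(y):=H_j(y)e^{-y^2/2}/\sqrt{2^jj!}$, where $H_j$ is the Hermite polynomial for the weight $e^{-y^2}$. We have $|h_j|\le1$ by [13]. We also have $\int h_ih_j=\sqrt\pi\,\mathbf 1_{i=j}$ and $h_j''=(y^2-2j-1)h_j$. For $j<k$ and $|y|\ge\sqrt{2k}$, the last coefficient is at least 1. The maximum principle then gives
$$|h_j(y)|\le e^{\sqrt{2k}-|y|}.\tag{A.5}$$

**Construction.** Let $\psi_0$ be continuous with compact support. For large $\ell$, put $k:=\lceil\sqrt\ell/\sigma\rceil$ and $R:=\sigma(\sqrt{2k}+k^{1/4})$. Define
$$\psi_\ell:=\psi_0-\sum_{j<k}c_j\,h_j\Big(\frac{\cdot-R}\sigma\Big),\qquad c_j:=\frac1{\sqrt\pi}\int\psi_0(R+\sigma y)h_j(y)\,dy.$$
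By (A.5), $|c_j|\le Ce^{-k^{1/4}}$, with $C$ depending on $\psi_0$. Hence $\psi_\ell\to\psi_0$ in $\mathcal C_0$.

The function $\psi_\ell(R+\sigma\,\cdot)$ is orthogonal to $y^je^{-y^2/2}$ for all $j<k$. Therefore the entire function
$$z\mapsto\Psi(R+\sigma z)=\frac1{\sqrt{2\pi}}\int\psi_\ell(R+\sigma y)e^{-(y-z)^2/2}dy$$
vanishes at zero to order at least $k$. It is bounded by $\sqrt e\,\|\psi_\ell\|_\infty$ on the unit disc. The Schwarz lemma gives $|\Psi(R+\sigma x)|\le C|x|^k$ for $|x|\le1$, and so
$$\mathbb P(|L|<e^{-\ell})\ge c\exp\Big(-\frac\ell k-\frac{(R+\sigma)^2}2\Big)=\exp\big(-(2\sigma+o(1))\sqrt\ell\big).\tag{A.6}$$

**Proof of a).** Choose $\psi_0\ne0$ with $|\psi_0|\le1/4$. The dispersion $s$ is continuous on $\mathcal C_0$ and positive at $\psi_0$. Take $s_0$ to be half of its value there.

**Proof of b).** Let $U_n$ be the set of nonzero $\psi\in\mathcal C_0$ for which
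$$\mathbb P(|L|<e^{-\ell})>e^{-(2\sigma+1/n)\sqrt\ell}\quad\text{for some }\ell>n.$$
This set is open by Fatou's lemma, and dense by (A.6). By Baire's theorem, $\bigcap_nU_n$ is a dense $G_\delta$. On it, the upper limit in b) is at least $-2\sigma$. Corollary 1.2, applied to $\psi/\|\psi\|_\infty$, gives the reverse inequality.

**Proof of c).** Take $\psi=h_k(\cdot/\sigma)$. The generating function of the Hermite polynomials gives
$$\Psi(\sigma x)=\frac{x^ke^{-x^2/4}}{\sqrt{2^{k+1}k!}}.$$
By Stirling's formula, $\sup|\Psi|\le Ck^{-1/4}$, so $N\to\infty$ as $k\to\infty$.

Moreover $\Psi(\sigma x)\ge ck^{-1/4}$ on $[\sqrt{2k},\sqrt{2k}+1]$, while $|\Psi(\sigma x)|\le2^{-k}$ on $[-\frac12,\frac12]$. Comparing two independent copies of $L$ gives $s\ge e^{-Ck}$ for large $k$, hence $N\le Ck$. Finally, $|\Psi(\sigma x)|\le|x|^k$ implies
$$\mathbb P(|L|\le se^{-\ell})\ge c(se^{-\ell})^{1/k}\ge ce^{-C\ell/N}.\qquad∎$$

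### A.5. Proof of Theorem 3.1

We start with a maximal inequality.

**Lemma A.4.** *Let $g_1,\dots,g_m$ be i.i.d. random functions on a closed interval $I\subset\mathbb R$. Assume that each is bounded, continuous, and piecewise affine with at most three breakpoints. For $2\le r<\infty$,*
$$\Big\|\sup_I\Big|\frac1m\sum_ig_i-\mathbb Eg_1\Big|\Big\|_r\le C_r\sqrt{\frac{\ln(3m+2)}m}\ \Big\|\sup_I|g_1|\Big\|_r.$$

*Proof.* Symmetrize with independent random signs. Given the $g_i$, the supremum is a maximum over at most $3m+2$ points. At each point, the signed sum is sub-Gaussian with variance proxy $\sum_i\sup_I|g_i|^2$. Apply the sub-Gaussian maximal inequality, and then Minkowski's inequality in $L^{r/2}$. ∎

Fix $t\in\mathcal T$. Write $W=W_t$, and write $\mathbb E_t,\mathbb P_t$ for conditioning on $Z_t$. Let
$$V(\xi):=\xi+p^{-1}\mathbb E_t(W-\xi)^+.$$
This function is minimized at the lower conditional $\alpha$-quantile $\xi_\star$ of $W$. Let $V_n$ be defined like $V$, with $W$ replaced by the mean of $2^n$ inner samples. Then $V_n=\sum_{j\le n}\mathbb E_t\Delta_j$ and $V_n\to V$. The error of a block of order $n$ is therefore
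$$\widehat V-V=\sum_{j\le n}(A_j-\mathbb E_tA_j)-\sum_{j>n}\mathbb E_t\Delta_j.\tag{A.7}$$
Below, Lemma A.4 is applied conditionally on $Z_t$ and then integrated.

**Step 1. Global bounds and unbiasedness.** For $j\ge1$, let $R_j:=\max(|W'-W|,|W''-W|)$. The Marcinkiewicz–Zygmund inequality gives $\|R_j\|_q\le C2^{-j/2}$. Since $\Delta_j(\xi)$ vanishes unless $\xi$ lies between $W'$ and $W''$,
$$|\Delta_j(\xi)|\le p^{-1}R_j\mathbf 1_{|W-\xi|\le R_j}.\tag{A.8}$$
At level zero, subtracting the deterministic function $\xi+p^{-1}(-\xi)^+$ leaves a function bounded by $|\overline W|/p$. Lemma A.4 and (A.7) give
$$\Big\|\sup_{\mathbb R}|\widehat V-V|\Big\|_q\le C\epsilon_n,\qquad\epsilon_n:=(n+1)^{3/2}2^{-n/2}.\tag{A.9}$$

Let $e'$, $e''$, and $e$ be the errors (A.7) of the blocks in lines 2, 3, and 4 of Algorithm 1. By minimality,
$$0\le V(\xi_n)-V(\xi_\star)\le e'(\xi_\star)-e'(\xi_n),\tag{A.10}$$
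and likewise for $\xi_{n-1}$ and $e''$. If an interval $I$ contains $\xi_\star$, $\xi_n$, and $\xi_{n-1}$, it follows that
$$|D_n|\le\operatorname{osc}_Ie+\operatorname{osc}_Ie'+\operatorname{osc}_Ie''+\sup_I|A_n|.\tag{A.11}$$
Taking $I=\mathbb R$ gives $\|D_n\|_q\le C\epsilon_n$ for $n\ge1$. Also $\|D_0\|_q\le C$.

By independence of the blocks, $\mathbb ED_n=\mathbb EV_n(\xi_n)-\mathbb EV_{n-1}(\xi_{n-1})$ for $n\ge1$, and $\mathbb ED_0=\mathbb EV_0(\xi_0)-\mathbb EW$. The series is absolutely convergent and telescopes. By (A.9) and (A.10), its sum is $\mathbb EV(\xi_\star)-\mathbb EW=\mathbb E[\mathrm{ES}_t]$. The estimator is therefore unbiased.

**Step 2. Location of the minimizers.** Given $Z_t$, the variable $W$ is a locally Lipschitz function of the standardized Brownian increments between $t$, the maturities in $(t,t+1]$, and $t+1$. Let $H^2:=\mathbb E_t|\nabla W|^2$, where the gradient is taken in these variables. By H3 and Step 1 of Proposition A.2, $\mathbb EH^2\le C$. We claim that
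$$V(\xi)-V(\xi_\star)\ge c\min(r,r^3/H^2)\qquad\text{if }|\xi-\xi_\star|\ge r.\tag{A.12}$$

Consider $\xi\ge\xi_\star+r$, and put $b:=\mathbb P_t(W\le\xi_\star+r/2)-\alpha\ge0$. The right derivative of $V$ at $y$ is $(\mathbb P_t(W\le y)-\alpha)/p$. Hence the left-hand side of (A.12) is at least $rb/(2p)$.

Apply (A.1) to $g:=\min((W-\xi_\star)^+,r/2)$. This variable equals $0$ with probability at least $\alpha$, and equals $r/2$ with probability at least $p-b$. Its gradient vanishes a.e. outside an event of probability at most $b$. Thus
$$r\alpha(p-b)\le\sqrt{\pi/2}\,H\sqrt b,$$
so that $b\ge c\min(1,r^2/H^2)$. The case $\xi\le\xi_\star-r$ is symmetric, with $b:=\alpha-\mathbb P_t(W<\xi_\star-r/2)$. This proves (A.12).

For $n\ge1$, put $r_n:=2^{-n/12}$ and $I_n:=[\xi_\star-r_n,\xi_\star+r_n]$. Let $\Omega_n$ be the event that $\xi_n$ and $\xi_{n-1}$ both lie in $I_n$. On $\{H\le1/r_n\}$, the lower bound in (A.12) with $r=r_n$ is at least $cr_n^5$. Markov's inequality, (A.9), and (A.10) give
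$$\mathbb P(\Omega_n^c)\le Cr_n^2+C\epsilon_nr_n^{-5}\le Cn^{3/2}2^{-n/12}.\tag{A.13}$$

**Step 3. Use of the regularity theorem.** If no claim matures after $t+1$, then $R_j=0$ for all $j\ge1$, and (A.14) below is trivial.

Otherwise, by H4, the variable $\phi_t-\xi_\star$ is measurable at a time strictly before $t+1$. The cash flow $Y_t$ depends on the path only from a time strictly after $t+1$. After Brownian rescaling of the horizon $t+1$ to 1, Corollary 1.2 therefore applies to
$$W-\xi_\star=(\phi_t-\xi_\star)+\Psi_t(Z_{t+1}).$$
For $j>n/12$, it gives
$$\mathbb P(|W-\xi_\star|\le r_n+R_j)\le\mathbb P(R_j>2^{-n/48})+\mathbb P(|W-\xi_\star|\le2^{1-n/48})\le e^{CN-c\sqrt n}.$$
Write $\omega_n:=\min(1,e^{CN-c\sqrt n})$, allowing the constants to change. By (A.8) and Hölder's inequality with $q>2$,
$$\Big\|\sup_{I_n}|\Delta_j|\Big\|_2\le C2^{-j/2}\omega_n,\qquad j>n/12.\tag{A.14}$$

**Step 4. The variance.** For $j\le n/12$, apply Lemma A.4 on $I_n$ to $\Delta_j-\Delta_j(\xi_\star)$, which is bounded there by $2r_n/p$. These levels contribute at most
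$$C\sqrt n\sum_{j\le n/12}2^{(j-n)/2}r_n\le C\sqrt n\,2^{-n/2}2^{-n/24}$$
to the $L^2$ norm of the oscillation of (A.7) on $I_n$. By (A.14) and Lemma A.4, the other levels, including the bias terms, contribute at most $C\epsilon_n\omega_n$. The same estimates hold for the block of order $n-1$.

On $\Omega_n$, we use (A.11) with $I=I_n$. On its complement, we use Hölder's inequality, the bound $\|D_n\|_q\le C\epsilon_n$, and (A.13). Together these give
$$\|D_n\|_2\le C\epsilon_n\omega_n.$$
The second moment of the output of Algorithm 1 is therefore
$$\sum_{n\ge0}\frac{\|D_n\|_2^2}{\pi_n}\le C\sum_{n\ge0}(n+1)^6\min\big(1,e^{CN-c\sqrt n}\big)\le CN^{14}.$$
The expected number of inner samples is at most $3\sum_n\pi_n(n+1)2^n$, a finite absolute constant. Summing over $t\in\mathcal T$ completes the proof. ∎
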